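# ReLU-Invariant Distributions for Prescribed Weight Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix an arbitrary set of weight matrices, possibly a single one, and leave the biases free. We determine which probability distributions belong to a locally Lipschitz, finite-parameter family that is invariant under the resulting ReLU layers. Under a mild moment condition, they are exactly those whose projection onto an explicit subspace has finite support. For all other distributions, the required number of parameters grows at least linearly with the depth.

The subspace is given by three conditions on the signs and path weights of the unrolled network, and it is computable in polynomial time for finite sets of rational matrices. It can vanish even when all neurons interact. In each dimension $d\ge2$, up to rescaling and relabelling, exactly one invertible matrix with strongly connected, aperiodic connectivity admits such a family containing a non-degenerate Gaussian. Its networks are max-plus linear in homogeneous coordinates.

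## 1 Introduction

Uncertainty quantification for a neural network requires the distribution of its state for a random input. For a ReLU network, this means following the recursion
$$x_t=\varrho(W_tx_{t-1}+b_t),\qquad x_0\sim\mu,\tag{1}$$
where $\varrho(y)=\max\{0,y\}$ acts componentwise. Methods such as Assumed Density Filtering project onto a parametric family after each layer [7]. No projection would be needed if the family were invariant under the layers.

Macdonald and Wäldchen [10] proved that, in dimension $d\geq 2$, a locally Lipschitz family that is invariant under *all* ReLU layers contains only finitely supported measures. Their proof chooses the weight matrices freely. A given recurrent network, however, has only one matrix $W$, and what changes over time is the bias $b_t$, which carries the external input. This suggests the following question.

> For which matrices $W$ can the distributions in (1) be described exactly, for all times and all bias sequences, by a fixed number of parameters?

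Diagonal matrices qualify, and one might expect feedback between several neurons to destroy this property. In fact, the matrix
$$\begin{bmatrix}-1&1\\-1&0\end{bmatrix}$$
admits an invariant family through every initial distribution. If the sign of any one non-zero entry is changed, only finitely supported distributions remain.

### 1.1 Contribution

We answer the question for every set $\mathcal W$ of matrices and every initial distribution with a finite moment of some positive order. The main theorem of [10] is the case $\mathcal W=\mathbb R^{d\times d}$.

Appendix C of [10] constructs invariant families when weights *and biases* range over a countable set, and it treats diagonal matrices. It leaves other restrictions open, naming non-negativity, symmetry and positive-definiteness. Our result settles every restriction on the weight matrices. The exceptional matrices with mixed signs, and the proof that there are no further exceptions, are to our knowledge new.

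### 1.2 Applications and Earlier Work

**Recurrent networks.** If $b_t=Bu_t$ with $B$ of full row rank, our criterion decides whether uncertainty about the initial state has an exact finite-dimensional description under all inputs $u_t$. For $d=1$ and $W=1$, (1) is Lindley's queueing recursion, whose max-plus linearity is classical [3]. Example 2.2 uses the same algebra.

**Expressivity.** Depth increases the number of linear regions for suitably chosen weights [11], and a depth hierarchy for open sets of parameters is given in [8]. We characterise the prescribed weights for which depth eventually adds no complexity. Zhang, Naitzat and Lim [13] write ReLU networks as differences of max-plus polynomials. Lemma 6.1 is a version of their recursion in which the degrees stay bounded.

**Automata.** For non-negative matrices, our criterion reduces to that of Weber and Seidl [12] for finite ambiguity of an automaton. The use of two simultaneous loops, of idempotent relations and of product graphs (see also [1]) comes from automata theory. With mixed signs the criterion is different: the matrix above has exponentially many paths.

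### 1.3 Outline of the Paper

Section 2 states the results. Section 3 reduces the impossibility theorem to three lemmas, two of which are proved in Sections 4 and 5. Section 6 constructs the invariant families, and Section 7 discusses limitations. The appendices treat special classes of matrices and the moment condition.

## 2 Characterisation of Invariant Families for Prescribed Weights

### 2.1 Preliminaries

Let $\mathcal D(\mathbb R^d)$ be the space of Borel probability measures with the Prokhorov metric $d_P$. As in [10], an *$n$-parameter family* is a map $p\colon\Omega\to\mathcal D(\mathbb R^d)$ on an arbitrary set $\Omega\subseteq\mathbb R^n$. We call it *regular* if it is locally Lipschitz, and we say that it *contains* the measures in its image.

Fix a non-empty set $\mathcal W\subseteq\mathbb R^{d\times d}$. A *$\mathcal W$-network* of depth $L\ge0$ is a composition of $L$ layers $x\mapsto\varrho(Wx+b)$ with $W\in\mathcal W$ and $b\in\mathbb R^d$. A family is *$\mathcal W$-invariant* if its image is closed under pushforward by these layers. We write $\mathcal O_L(\mu)$ for the set of pushforwards of $\mu$ by $\mathcal W$-networks of depth at most $L$, and $\mathcal O(\mu)=\bigcup_L\mathcal O_L(\mu)$.

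The indices $1,\dots,d$ are called *neurons*. A *word* is a sequence $w=(W_1,\dots,W_L)$ in $\mathcal W$. Its unrolled graph has a *node* $(t,i)$ for each time $0\le t\le L$ and each neuron $i$. There is an edge from $(t-1,i)$ to $(t,j)$ of weight $(W_t)_{ji}$ whenever this entry is non-zero. The weight of a path is the product of its edge weights.

For nodes $u,v$, let $N(u,v)$ be the union of all paths from $u$ to $v$, and put $N_w(i,j)=N((0,i),(L,j))$. A path from $(0,i)$ to $(L,j)$ is called a path *from $i$ to $j$*. For $i=j$ it is a *loop at $i$*.

**Definition 2.1 (Tropical Graphs).** The graph $N(u,v)$ is *tropical* if, within this graph,

- **(T1)** all paths from $u$ to $v$ have the same absolute weight;
- **(T2)** no node has two incoming edges of the same sign;
- **(T3)** a node with a negative outgoing edge has a negative edge to every node at the next time.

The empty graph is tropical. If $N(u,v)$ is tropical and contains $u',v'$, then $N(u',v')$ is tropical. A node with a negative outgoing edge is called *negative*. By (T2) and (T3), a tropical graph has at most one negative node at each time.

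**Example 2.2 (Max-Plus Layers).** Put $x_0=0$ for $x\in\mathbb R^d$. For any map $\varphi$ from $\{0,\dots,d\}$ to itself, define
$$(T_\varphi x)_i=x_{\varphi(i)}-x_{\varphi(0)}.$$
Let $M=(M_{ik})_{i,k=0}^d$ have entries in $\mathbb R\cup\{-\infty\}$, with a finite entry in every row, and set
$$f_M(x)_i=\max_k(M_{ik}+x_k)-\max_k(M_{0k}+x_k).$$
The identity map has this form. Moreover, $\varrho(T_\varphi f_M+b)=f_{M'}$, where
$$M'_{0k}=M_{\varphi(0)k},\qquad M'_{ik}=\max\{M_{\varphi(i)k}+b_i,\ M_{\varphi(0)k}\}\quad(i\ge1).$$
Changing the finite entries of $M$ by at most $\epsilon$ changes each coordinate of $f_M$ by at most $2\epsilon$. Record the positions of the infinite entries in one extra integer parameter. Then, for every $\mu$, the map $M\mapsto(f_M)_*\mu$ is a regular family with $(d+1)^2+1$ parameters. It contains $\mu$ and is invariant for all the matrices $T_\varphi$ simultaneously.

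**Definition 2.3 (Obstructions and Wild Neurons).** An *obstruction* is a triple $(w,i,j)$, with $i=j$ allowed, such that $w$ has a loop at $i$ and a loop at $j$, and $N_w(i,j)$ is not tropical.

A neuron $i'$ is *wild* if there is an obstruction $(w,i,j)$ such that $i'=i$ or some word has a path from $i'$ to $i$. We put
$$E(\mathcal W)=\operatorname{span}\{W^\top e_{i'}: W\in\mathcal W,\ i'\text{ wild}\}$$
and denote the orthogonal projection onto this space by $\pi$.

A neuron with a loop has a non-zero row in some $W\in\mathcal W$. Hence $E(\mathcal W)=\{0\}$ exactly when there is no obstruction.

### 2.2 The Main Result

**Theorem 2.4.** *There is an integer $C=C(\mathcal W)$ with the following property. If $\pi_*\mu$ has infinite support and $m\geq 1$, then every regular $n$-parameter family containing $\mathcal O_{Cm}(\mu)$ has $n\ge m$. In particular, no regular $\mathcal W$-invariant family contains $\mu$.*

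For the reverse statement, call a map $\mathbb R^d\to\mathbb R^d$ *simple* if each coordinate is a difference of two maxima of $2^d$ affine functions, with repetitions allowed.

**Theorem 2.5.**

1. *There is a number $K=K(d)$ such that, if $\mathcal W$ has no obstruction, every $\mathcal W$-network of any depth is a composition of $K$ simple maps.*
2. *For arbitrary $\mathcal W$, suppose that $\pi_*\mu$ has finite support and that $\int|x|^\sigma d\mu<\infty$ for some $\sigma>0$. Then $\mathcal O(\mu)$ is the image of a regular $\mathcal W$-invariant family.*

Thus a measure with a finite moment of positive order lies in a regular $\mathcal W$-invariant family **if and only if its projection onto $E(\mathcal W)$ is finitely supported**. The moment condition cannot be dropped (Appendix B). The following cases make the criterion explicit and are derived in Appendix A.

**Corollary 2.6.**

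1. *Let $d\ge2$ and $\mathcal W=\{W\}$, where some power of the matrix $(|W_{ij}|)$ is entrywise positive. There is no obstruction if and only if, after relabelling the neurons, $W=\lambda DC_kD^{-1}$. Here $\lambda>0$, $D$ is positive diagonal, $k\in\{0,2,\dots,d\}$, and, with $x_0=0$,*
$$C_kx=(x_2-x_1,\ \dots,\ x_d-x_1,\ x_k-x_1).$$
*Otherwise $E(\mathcal W)$ is the row space of $W$. Of the matrices $C_k$, only $C_0$ is invertible.*
2. *For a single symmetric matrix, a neuron is wild exactly when its connected component contains a row with at least two non-zero entries.*
3. *A set of non-negative matrices has no obstruction exactly when every word with loops at $i$ and $j$ has at most one path from $i$ to $j$.*
4. *For a finite set of rational matrices, $E(\mathcal W)$ is computable in polynomial time.*

For example, $I+\mathbf 1\mathbf 1^\top$ is non-negative, symmetric and positive definite. For $d\ge2$, this one matrix already forces every member of a regular invariant family to be finitely supported.

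Signs also matter when the interaction goes in one direction only. The matrix $\left[\begin{smallmatrix}-1&0\\-1&1\end{smallmatrix}\right]$ is of the form $T_\varphi$, whereas $\left[\begin{smallmatrix}-1&0\\1&1\end{smallmatrix}\right]$ has $E=\operatorname{span}\{e_1\}$.

### 2.3 High-Level Proof Strategy

On a compact set, a bias can switch a node off or make it linear. This lets us isolate small subgraphs although the weights are prescribed. Any violation of (T1)–(T3) yields a subgraph that computes a kink between two different non-zero slopes. The loops of an obstruction allow us to produce $m$ independently movable breakpoints in depth $O(m)$. As in [10], Hausdorff dimension then bounds the number of parameters from below.

Conversely, without obstructions, Ramsey's theorem divides every network into boundedly many tropical blocks and single layers. Within a tropical block, the negative contributions telescope.

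## 3 Proof of the Main Result (Theorem 2.4)

**Definition 3.1 (Relaxed Networks).** In a *relaxed network* on a word, each node at a positive time transforms the weighted sum $z$ of its inputs into one of
$$0\ \ (\textit{off}),\qquad z+c'\ \ (\textit{linear}),\qquad \max\{z,c\}+c'\ \ (\textit{cut}),$$
with its own constants $c,c'$. A relaxed network *from $i$ to $j$* receives $y\in\mathbb R$ at $(0,i)$ and zero at the other initial nodes. It outputs the value of $(L,j)$.

Such networks can be composed by switching off the other nodes at the junction. Constants added to the input or output can be absorbed into the node constants.

Given slopes $a_0,\dots,a_m$ with $a_{k-1}\ne a_k$ and breakpoints $\theta_1<\dots<\theta_m$, put $\theta_{m+1}=\infty$ and
$$F_\theta(y)=a_0y+\sum_{k=1}^m(a_k-a_{k-1})\varrho(y-\theta_k).$$
We say that $\theta$ is *separating* for $\nu\in\mathcal D(\mathbb R)$ if no $\theta_k$ is an atom of $\nu$ and the measures
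$$\nu_k=(F_\theta)_*\big(\nu|_{(\theta_k,\theta_{k+1})}\big),\qquad k=1,\dots,m,\tag{2}$$
are linearly independent.

**Definition 3.2 (Rich Neurons).** A neuron $i$ is *rich* if there is an integer $C$ with the following property. For every odd $m$ and every $\nu\in\mathcal D(\mathbb R)$ with infinite support, there are a continuous $g\colon\mathbb R\to\mathbb R$, slopes $a_0,\dots,a_m$, and breakpoints $\theta^*$ such that:

- $\theta^*$ is separating for $g_*\nu$;
- for all $\theta$ near $\theta^*$, a relaxed network from $i$ of depth at most $Cm$ computes $F_\theta\circ g$. Only its constants depend on $\theta$, and they do so continuously.

If some word has a path from $i'$ to a rich neuron, then $i'$ is rich. Indeed, a path of linear nodes multiplies the input by a non-zero number.

The proof rests on three lemmas. A *bend* is a function equal to $\lambda y$ for $y\le0$ and to $\lambda'y$ for $y\ge0$, where $\lambda,\lambda'$ are distinct and non-zero.

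**Lemma 3.3 (Bends).** *If $N_w(i,j)$ is not tropical, then a relaxed network on $w$ from $i$ to $j$, with all constants zero, computes a bend.*

**Lemma 3.4 (Pumping).** *Every wild neuron is rich.*

These are proved in Sections 4 and 5. The third lemma passes from functions to measures.

**Lemma 3.5 (Dimension).** *Let $i$ be rich with constant $C$, let $W\in\mathcal W$, and put $\ell(x)=(Wx)_i$. Suppose that $\ell_*\mu$ has infinite support. For odd $m$, every regular $n$-parameter family $p$ containing $\mathcal O_{1+Cm}(\mu)$ has $n\ge m-1$.*

*Proof.* Apply Definition 3.2 to $\ell_*\mu$. Put $\nu=(g\circ\ell)_*\mu$, and let $\nu_k$ be the measures (2) at $\theta^*$. By linear independence, there are $\psi_1,\dots,\psi_m\in C_c(\mathbb R)$ with $\int\psi_l\,d\nu_k=\delta_{kl}$. Their primitives $\phi_l$ are bounded and Lipschitz. Define
$$\Psi_l(\theta)=\int\phi_l(F_\theta(y))\,d\nu(y).$$
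Since the $\theta_k^*$ are not atoms, dominated convergence shows that $\Psi$ is differentiable at $\theta^*$, with Jacobian
$$A_{lk}=-(a_k-a_{k-1})\mathbf 1_{\{l\ge k\}}.$$
This matrix is invertible. On a closed ball $\Theta$ of sufficiently small radius $r$ about $\theta^*$, we therefore have
$$\big|A^{-1}(\Psi(\theta)-\Psi(\theta^*))-(\theta-\theta^*)\big|\le r/4.$$
By Brouwer's fixed point theorem, any continuous $\widetilde\Psi\colon\Theta\to\mathbb R^m$ with $|A^{-1}(\widetilde\Psi-\Psi)|\le r/4$ has an image with non-empty interior.

Precede the relaxed network by a layer with matrix $W$ in which neuron $i$ is linear and all others are off. Let $B\subset\mathbb R^d$ be compact. On $B\times\Theta$, we simulate this network by a $\mathcal W$-network $f_\theta$, up to an additive constant at each node that is continuous in $\theta$.

Suppose this has been done up to some time, so that a node at the next time receives $z+\kappa(\theta)$ instead of $z$. A very negative bias switches it off. A very positive bias makes it linear, a standard device (see, e.g., [9]). The bias $-\kappa(\theta)-c$ gives $\max\{z,c\}-c$. By induction, the output neuron $j$ satisfies
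$$f_\theta(x)_j=F_\theta(g(\ell(x)))+\kappa(\theta)\qquad(x\in B,\ \theta\in\Theta)$$
for some continuous function $\kappa$, and the biases are continuous in $\theta$.

Define $\Phi\colon\mathcal D(\mathbb R^d)\times\mathbb R\to\mathbb R^m$ by $\Phi_l(\eta,c)=\int\phi_l(x_j-c)\,d\eta$. This map is Lipschitz, since the integral of a bounded Lipschitz function is Lipschitz in $d_P$ [5, Section 11.6]. The map
$$\widetilde\Psi(\theta)=\Phi\big((f_\theta)_*\mu,\kappa(\theta)\big)$$
is continuous, and $|\widetilde\Psi_l-\Psi_l|\le2\|\phi_l\|_\infty\,\mu(\mathbb R^d\setminus B)$. For large $B$, its image thus has non-empty interior.

That image is contained in the image of the locally Lipschitz map $(\omega,c)\mapsto\Phi(p(\omega),c)$ on $\Omega\times\mathbb R$. Such maps do not increase Hausdorff dimension [10, Appendix A], so $m\le n+1$. ∎

*Proof of Theorem 2.4.* The space $E(\mathcal W)$ has a finite basis of vectors $W^\top e_i$ with $i$ wild. If $\pi_*\mu$ has infinite support, then so does the law of $(Wx)_i$ for one of them. By Lemma 3.4, $i$ is rich. Apply Lemma 3.5 with the odd number among $m+1$ and $m+2$. It gives $n\ge m$ at depth at most $1+C(m+2)\le(3C+1)m$. As there are only $d$ neurons, the constant can be chosen independently of $\mu$. ∎

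## 4 Proof of Lemma 3.3: Existence of Bends

We work inside $N=N_w(i,j)$ with all constants zero, so a cut is the function $\varrho$. We assume that no relaxed network computes a bend and derive (T1)–(T3).

### 4.1 Lenses

Let $u\ne u'$ be nodes at the same time. Choose any latest common ancestor and any earliest common descendant. Join these by one path through $u$ and one through $u'$. We call the two paths the *lanes* of a *lens*.

The interiors of the lanes are disjoint, and no edge joins one interior to the other. Otherwise $u,u'$ would have a later common ancestor or an earlier common descendant.

**Lemma 4.1.** *The lanes of a lens have opposite weights. Their first edges have the same sign, their last edges have opposite signs, and all their other edges are positive.*

*Proof.* Switch off everything except the lens, one path from the input to its start, and one path from its end to the output. Let $\omega,\omega'$ be the weights of the lanes.

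Cut one interior node of the first lane and keep the other nodes linear. Up to a common non-zero factor, the two slopes of the output are $\omega'$ and $\omega+\omega'$. Since there is no bend, $\omega+\omega'=0$.

Next cut one interior node in each lane. If the path weights from the start of the lens to these nodes had opposite signs, the lanes would be active on opposite half-lines. The slopes would be proportional to $\omega$ and $-\omega$, which is a bend. Hence all path weights from the start to interior nodes have the same sign. The assertions about the edges follow. ∎

### 4.2 The Three Conditions

If $u,u'$ have a common child, a lens through them can be chosen to end there. This gives (T2). Likewise, a lens can be chosen to start at any common parent, so all outgoing edges of a node have the same sign.

For (T1), we show by induction on time that all paths from the input to a node $v$ have the same absolute weight. If $v$ has one parent, this is immediate. If it has two, take a lens through them that ends at $v$, and prepend a path from the input. This gives paths of equal absolute weight through the two parents. The induction hypothesis at the parents completes the step.

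For (T3), let $u$ be negative, and suppose that a node $z$ at the next time is not a child of $u$. Let $u'$ be a parent of $z$, and take a lens through $u,u'$. Its edge leaving $u$ is negative, so it must be a last edge. The lens therefore ends at a common child $z'\ne z$. The edge $u'\to z'$ is positive, and hence so is $u'\to z$. Take a second lens through $z,z'$ that starts at $u'$.

Keep only these two lenses and paths connecting them to the input and output. There are exactly three routes through this subgraph, using the edges $u'\to z$, $u'\to z'$ and $u\to z'$, respectively. By Lemma 4.1, after possibly replacing the input $y$ by $-y$, the inputs to $u$, $u'$ and $z$ are positive multiples of $y$. The same lemma shows that the three routes contribute $\kappa y$, $-\kappa y$ and $\kappa y$ for some $\kappa\ne0$. Cutting $z$ and $u$ therefore gives
$$\kappa\varrho(y)-\kappa y+\kappa\varrho(y)=\kappa|y|.$$
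This is a bend, a contradiction. ∎

## 5 Proof of Lemma 3.4: Richness of Wild Neurons

We start with a sufficient condition that does not involve a measure.

**Lemma 5.1.** *Suppose that for every odd $m$ a relaxed network from $i$ of depth $O(m)$ computes $F_\theta$ for all $\theta_1<\dots<\theta_m$, with constants continuous in $\theta$. Suppose that the slopes are independent of $\theta$ and are all non-negative or all non-positive. Then $i$ is rich.*

*Proof.* Choose support points $s_0<\dots<s_m$ of $\nu$ and non-atoms $\theta_k^*\in(s_{k-1},s_k)$. The measures (2) are then non-zero. The function $F_{\theta^*}$ is monotone and has no two consecutive flat pieces, so the images of the intervals $(\theta_k^*,\theta_{k+1}^*)$ are pairwise disjoint. The measures are thus mutually singular, and we can take $g=\mathrm{id}$. ∎

### 5.1 A Bend on a Loop

**Lemma 5.2.** *If $N_w(i,i)$ is not tropical for some word $w$, then $i$ is rich.*

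*Proof.* Lemma 3.3 provides a bend $h$ from $i$ to $i$, with slopes $\lambda,\lambda'$. By composition, a relaxed network of depth $O(m)$ computes $G_m$, where
$$G_0(y)=y,\qquad G_k(y)=h\big(G_{k-1}(y)-G_{k-1}(\theta_k)\big).$$
If $\lambda\lambda'>0$, then $G_m$ is strictly monotone. Its breakpoints are exactly $\theta_1<\dots<\theta_m$, and its slopes do not depend on $\theta$. Lemma 5.1 applies.

Now let $\lambda\lambda'<0$, so that $h$ folds the line. We arrange that each linear piece reaches beyond all earlier ones. Put $\Lambda=\max\{|\lambda/\lambda'|,|\lambda'/\lambda|\}^m$. This bounds the absolute ratio of any two slopes of $G_k$ for $k\le m$.

In the network for $h$, replace each cut by the state, linear or off, that it has on one half-line. This gives networks for $y\mapsto\lambda y$ and $y\mapsto\lambda'y$. By cutting the output node, we can therefore compute a positive multiple $g$ of $\varrho(\varepsilon y-c)$, for either sign $\varepsilon$ and any $c$.

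Let $S=\operatorname{supp}\nu$. Since $S$ is infinite, we can choose $\varepsilon$ and $c$ such that $\varepsilon S$ is unbounded above or accumulates at $c$ from above. In both cases, the support of $g_*\nu$ lies in $[0,\infty)$ and contains positive points $s_1,\dots,s_{m+1}$ with
$$s_{k+1}>2(1+\Lambda)s_k.$$

Let $\theta_k\in(s_k,2s_k)$. Consider any continuous piecewise linear $G$ with non-zero slopes whose absolute ratios are at most $\Lambda$. If $y\ge s_{k+1}$ and $G$ is affine on $[\theta_k,y]$, then $y-\theta_k>\Lambda\theta_k$. Hence $|G(y)-G(\theta_k)|$ exceeds $|G(y')-G(\theta_k)|$ for every $y'\in[0,\theta_k]$, and
$$G(y)\notin G([0,\theta_k]).\tag{3}$$

Apply (3) inductively with $G=G_k$ and $y=\theta_{k+1}$. It shows that on $[0,\infty)$ the function $G_k$ takes the value $G_k(\theta_{k+1})$ only once. Thus $G_{k+1}$ has exactly one new breakpoint there. Consequently $G_m=F_\theta+\text{const}$ on $[0,\infty)$, with slopes independent of $\theta$.

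Finally, choose non-atoms $\theta_k^*\in(s_k,2s_k)$ of $g_*\nu$, and form the measures (2) for $g_*\nu$. The point $F_{\theta^*}(s_{k+1})$ lies in the support of $\nu_k$. By (3), it lies outside the supports of $\nu_1,\dots,\nu_{k-1}$. Hence $\theta^*$ is separating. ∎

### 5.2 One Loop Feeding Another

**Lemma 5.3.** *Let $i\ne j$. Suppose that on some word, with every node linear or off, the initial values $(y,z)$ at neurons $(i,j)$ and zero elsewhere lead to the final values $(\alpha y,\beta z+\kappa y)$ at $(i,j)$. If $\alpha,\beta>0$ and $\kappa\ne0$, then $i$ is rich.*

*Proof.* Concatenate $m+1$ copies. At the junctions, switch off all neurons other than $i,j$. At the first junction, switch off $j$ as well. At the $k$-th junction, cut neuron $i$ so that its value becomes $\alpha^k\max\{y,\theta_k\}$. This is possible because $\theta$ is increasing. The final value of $j$ is
$$\kappa\sum_{k=1}^m\alpha^k\beta^{m-k}\max\{y,\theta_k\},$$
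and Lemma 5.1 applies. ∎

A *ladder* on a word of length $L$ consists of disjoint loops $P$ at $i$ and $Q$ at $j$, both of positive weight, with no edge from $Q$ to $P$ and at least one edge from $P$ to $Q$. Edges from $P$ to $Q$ are called *rungs*.

Let $P_t,Q_t$ be the nodes at time $t$, and let $p_t,q_t$ be the weights of the loops up to that time. Let $r_t$ be the weight of the rung $P_t\to Q_{t+1}$, or zero if there is none.

**Lemma 5.4.** *If $i$ is not rich, then every such ladder has the following properties.*

- *(a) All edges of $Q$ are positive.*
- *(b) There is a rung at $P_t$ exactly when the edge $P_t\to P_{t+1}$ is negative, and all rungs are negative.*
- *(c) The number $|p_tr_t/q_{t+1}|$ is the same for all rungs.*

*Proof.* Repeat the word periodically, and switch off all nodes outside $P\cup Q$. Write the values of $P_t,Q_t$ as $p_tY_t,q_tZ_t$, and put
$$k_t=p_tr_t/q_{t+1},\qquad s_t=k_0+\dots+k_{t-1}.$$
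Linear nodes give $Y_{t+1}=Y_t$ and $Z_{t+1}=Z_t+k_tY_t$. A cut at $P_t$ replaces $Y_t$ by its maximum with a constant if $p_t>0$, and by its minimum with a constant if $p_t<0$.

No neuron on $P$ is rich, because each can be reached from $i$. Every conclusion below therefore also applies to the ladder restarted at any time $\tau$. Restarting replaces
$$p_t\ \text{ by }\ p_{\tau+t}/p_\tau,\qquad s_t\ \text{ by }\ (s_{\tau+t}-s_\tau)\,q_\tau/p_\tau.\tag{4}$$

*Step 1: the sequence $s_t$ has period $L$.* If $s_L\ne0$, Lemma 5.3 applies with $\kappa=q_Ls_L$. So $s_L=0$, and restarting gives $s_{\tau+L}=s_\tau$.

*Step 2: $s_t=0$ whenever $p_t>0$.* Otherwise there is $0<t<L$ with $p_t>0$ and $s_t\ne0$. Let $t_1<t_2<\cdots$ be the times $L,\ L+t,\ 2L,\ 2L+t,\dots$. Cut $P$ at time $t_k$ so that $Y$ becomes $\max\{y,\theta_k\}$. Since $Z_L=0$, we obtain
$$Z_{t_{m+1}}=s_t\sum_{k=1}^m(-1)^{k-1}\max\{y,\theta_k\}.$$
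The slopes alternate between $0$ and $s_t$. By Lemma 5.1, $i$ would be rich.

Restarting at a time with $p_\tau<0$ shows that $s_t$ takes one common value $s$ at all times with $p_t<0$. Since there is a rung, such times exist and $s\ne0$.

*Step 3: $s<0$.* Suppose that $s>0$, and choose $0<t<L$ with $p_t<0$. In each period, cut $P$ after $t$ steps and cut $Q$ at the end. With $H=Z/s$, one period acts as
$$Y'=\min\{Y,\xi\},\qquad H'=\max\{H+Y-Y',\,c\},$$
where $\xi$ and $c$ are free. Initially $Y=y$ and $H=0$.

Let $m$ be odd and put $\theta_0=\theta_1-1$. Use one period for each $k=m,m-2,\dots,1$. In that period take $\xi=\theta_{k-1}$, and let $c$ be the value of $H+Y-Y'$ at $y=\theta_k$.

Inductively, before this period $Y=\min\{y,\theta_{k+1}\}$, and $H$ is non-decreasing and constant for $y\le\theta_{k+1}$. The term $Y-Y'$ adds slope $1$ on $(\theta_{k-1},\theta_{k+1})$. The maximum then flattens the function on $y\le\theta_k$. In the end, $H$ has breakpoints $\theta_1,\dots,\theta_m$ and slopes $0,1,\dots,0,1$. Again Lemma 5.1 would make $i$ rich.

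By (4), restarting at $\tau$ replaces $s$ by $sq_\tau/|p_\tau|$. Step 3 therefore gives $q_\tau>0$ for all $\tau$, which is (a). Finally, $k_t=s_{t+1}-s_t$ vanishes unless $p_t$ and $p_{t+1}$ have different signs, in which case $k_t=s\operatorname{sign}(p_t)$. This proves (b) and (c). ∎

### 5.3 Combining the Cases

*Proof of Lemma 3.4.* It suffices to show that $i$ is rich for every obstruction $(w,i,j)$. Suppose it is not. Then $j$, which can be reached from $i$, is not rich either. By Lemma 5.2, the graphs
$$U=N_w(i,i),\qquad V=N_w(j,j),\qquad N_{ww}(i,i)$$
are tropical. The word $w$ has no path from $j$ to $i$, since otherwise $N_{ww}(i,i)$ would contain $N_w(i,j)$. Hence $U$ and $V$ are disjoint, and no edge leads from $V$ to $U$.

*Every node of $N_w(i,j)$ lies in $U\cup V$.* On a path from $i$ to $j$, the nodes in $U$ form an initial segment and those in $V$ form a final segment. If the claim fails, choose a shortest path
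$$u\to z_1\to\dots\to z_k\to v,\qquad k\ge1,\quad u\in U,\quad v\in V,\quad z_l\notin U\cup V.$$
No edge leads from $z_l$ into $U$ or from $V$ to $z_l$, since $z_l$ would then belong to $U$ or $V$. Choose loops $P$ at $i$ through $u$ and $Q$ at $j$ through $v$. By minimality, the only edges between the $z_l$ and $P\cup Q$ are $u\to z_1$ and $z_k\to v$.

On the word $ww$, keep both copies of $P$ and $Q$ linear. Switch off all other nodes, except possibly the $z_l$ in the first copy. Both choices give maps of the form in Lemma 5.3, with $\alpha,\beta>0$. Their coefficients $\kappa$ differ by the weight of a path, so one of them is non-zero. This would make $i$ rich, and the claim follows.

*The graph $N_w(i,j)$ is tropical.* It is non-empty, so some loops $P^0\subseteq U$ and $Q^0\subseteq V$ are joined by an edge. For arbitrary loops $P\subseteq U$ and $Q\subseteq V$, the concatenations $PP^0PP^0$ and $QQ^0QQ^0$ form a ladder on $w^4$. Hence (a)–(c) of Lemma 5.4 hold for every pair $P,Q$.

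By (a), all edges of $V$ are positive. By (T2), $V$ is then a single loop $Q$. By (b), the nodes of $U$ with an edge to $Q$ are exactly the negative nodes of $U$, and these edges are negative. Thus $U\cup Q$, with the edges between its two parts, satisfies (T2) and (T3). So does its induced subgraph $N_w(i,j)$.

A path from $i$ to $j$ follows some loop $P\subseteq U$ to a negative node $P_t$, takes the rung, and then follows $Q$. Its absolute weight is $|p_tr_t/q_{t+1}|\,q_L$. By (T1) for $U$, this depends only on the node $P_t$. By (T3) for $U$, any two negative nodes lie on a common loop, so by (c) it does not depend on that node either. This proves (T1).

We have contradicted the assumption that $(w,i,j)$ is an obstruction. ∎

## 6 Proof of the Reverse Result (Theorem 2.5)

### 6.1 Tropical Blocks

**Lemma 6.1.** *Consider a ReLU network whose variable inputs are a set $R$ of at most $d$ initial nodes. Let $o$ be a node such that $N(r,o)$ is tropical for every $r\in R$. Then the value of $o$ is a difference of two maxima of $2^d$ affine functions of the inputs.*

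*Proof.* Keep only the nodes on paths from $R$ to $o$. All others are irrelevant or constant, and constants can be absorbed into biases. If no node remains, $o$ is constant.

Write $x_v$ for the value of a node $v$, and $A(v)\subseteq R$ for the set of inputs from which it can be reached. By (T1), all paths from $u$ to $v$ have the same absolute weight $\gamma(u,v)$. These numbers multiply along paths. Conditions (T2) and (T3), applied to the graphs $N(r,o)$, give two facts.

- **(A)** Two parents of a node whose edges have the same sign have disjoint sets $A(\cdot)$. So do two negative nodes at the same time.
- **(B)** Let $n$ be negative, and let $v$ be a later node with $A(n)\cap A(v)\ne\emptyset$. Then $n$ is an ancestor of $v$. If $v$ is at the next time, the edge $n\to v$ is negative.

For $A\subseteq A(v)$, let $\mathcal P(A,v)$ consist of the functions
$$\max_{S\in\mathcal S}\Big(c_S+\sum_{r\in S}\gamma(r,v)x_r\Big),$$
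where $\mathcal S$ is a non-empty collection of subsets of $A$ and $c_S\in\mathbb R$. This class grows with $A$ and is closed under maxima and under adding constants. If $A,A'$ are disjoint and $u$ is an ancestor of $v$, then
$$\mathcal P(A,v)+\mathcal P(A',v)\subseteq\mathcal P(A\cup A',v),\qquad \gamma(u,v)\,\mathcal P(A(u),u)\subseteq\mathcal P(A(u),v).\tag{5}$$

Let $\Pi_t$ be the set of negative nodes before time $t$ that have no negative proper descendant before time $t$. By (A) and (B), the sets $A(u)$ with $u\in\Pi_t$ are pairwise disjoint. For $v$ at time $t$, let $\Pi(v)$ be the set of its ancestors in $\Pi_t$, and define recursively
$$B_v=\sum_{u\in\Pi(v)}\gamma(u,v)X_u,\qquad X_v=x_v+B_v.$$
We claim that $B_v,X_v\in\mathcal P(A(v),v)$. This proves the lemma, since $x_o=X_o-B_o$.

The claim holds at time zero. Let $v$ be at time $t+1$. For $B_v$, it follows from (5) and the induction hypothesis. For $X_v$, let $\Pi^\circ$ be the set of ancestors of $v$ in $\Pi_t$. Below, $n$ and $p$ range over the parents of $v$ with a negative and a positive edge, respectively.

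If $u\in\Pi^\circ$ has a negative descendant at time $t$, then by (B) that descendant is one of the parents $n$. Hence $\Pi(v)$ arises from $\Pi^\circ$ by replacing each of the disjoint subsets $\Pi(n)$ by $\{n\}$. Since $X_n-B_n=x_n$, this gives
$$B_v=\sum_{u\in\Pi^\circ}\gamma(u,v)X_u+\sum_n\gamma(n,v)x_n.$$
The pre-activation of $v$ is $z_v=b+\sum_p\gamma(p,v)x_p-\sum_n\gamma(n,v)x_n$. The negative terms cancel in $z_v+B_v$, and substituting $x_p=X_p-B_p$ yields
$$z_v+B_v=b+\sum_p\gamma(p,v)X_p+\sum_{u\in\Pi^\circ\setminus\bigcup_p\Pi(p)}\gamma(u,v)X_u.$$
The sets $A(p)$ are pairwise disjoint by (A), and the sets $A(u)$ are pairwise disjoint because $u\in\Pi_t$. No $u$ in the last sum is an ancestor of any $p$, so $A(u)\cap A(p)=\emptyset$ by (B). Thus (5) gives $z_v+B_v\in\mathcal P(A(v),v)$. The same holds for $X_v=\max\{z_v+B_v,B_v\}$. ∎

### 6.2 Bounding the Number of Blocks

*Proof of Theorem 2.5(1).* Fix a word of length $L$. Call a node *live* if it lies on a path from time $0$ to time $L$. Call an interval $[s,t]$ *bad* if $N(u,v)$ is not tropical for some live nodes $u,v$ at times $s,t$. An interval containing a bad interval is bad, since paths through live nodes can be extended.

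Let $M=M(d)$ be a Ramsey number such that every colouring of the pairs of an $M$-element set with $2^{d^2}$ colours has a monochromatic four-element subset. We claim that there are no times $t_1<\dots<t_M$ for which every $[t_k,t_{k+1}]$ is bad.

Suppose there are. Colour a pair of times $s<t$ by the relation on neurons that records whether $(s,i)$ has a path to $(t,j)$. We obtain $\tau_1<\tau_2<\tau_3<\tau_4$ whose pairs all carry the same relation $\rightsquigarrow$. This relation equals its composition with itself. As $[\tau_2,\tau_3]$ is bad, there are live nodes $(\tau_2,i')$ and $(\tau_3,j')$ with a non-tropical graph between them.

Since $(\tau_2,i')$ is live, $i'$ has a predecessor under $\rightsquigarrow$. Idempotence gives arbitrarily long chains ending at $i'$, and a long chain repeats a neuron. Hence $i\rightsquigarrow i\rightsquigarrow i'$ for some $i$. Similarly, $j'\rightsquigarrow j\rightsquigarrow j$ for some $j$. The subword between $\tau_1$ and $\tau_4$ then forms an obstruction with $i$ and $j$. This proves the claim.

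Now put $t_1=0$. As long as possible, let $t_{k+1}$ be the first time for which $[t_k,t_{k+1}]$ is bad. The intervals $[t_k,t_{k+1}-1]$ and the final remaining interval are not bad. The network therefore splits into at most $2M$ pieces, each a single layer or an interval that is not bad.

Nodes that are not live are constant or do not affect the output. On the live nodes, each piece is a simple map by Lemma 6.1. Constant output coordinates can be included in the last map. Padding with identities gives $K=2M$. ∎

### 6.3 Parametrising the Family

*Proof of Theorem 2.5(2).* We use $\mu$ as a prototype measure, as in [10, Section 6].

Let $T$ be the set of neurons that are not wild. Wild neurons receive edges only from wild neurons, so paths starting in $T$ stay in $T$. Hence the set $\mathcal W_T$ of $T\times T$ submatrices has no obstruction.

The measure $\mu$ is concentrated on finitely many fibres $Z_1,\dots,Z_N$ of $\pi$. On each fibre, the wild neurons are constant after the first layer, and hence at all later times. They only change the biases of the neurons in $T$. By part (1) for $\mathcal W_T$, every $\mathcal W$-network agrees on each $Z_k$ with a composition of a fixed number of simple maps.

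Write $g_\omega$ for such a composition, where $\omega$ lists the coefficients of its affine functions. Define
$$p(\omega_1,\dots,\omega_N)=\sum_{k=1}^N(g_{\omega_k})_*(\mu|_{Z_k}),$$
and let $\Omega\subseteq\mathbb R^n$ be the set of parameters for which this measure lies in $\mathcal O(\mu)$. Then $p(\Omega)=\mathcal O(\mu)$, so the family is invariant.

For $\omega,\omega'$ in a bounded set, we have
$$|g_\omega(x)-g_{\omega'}(x)|\le C(1+|x|)\,|\omega-\omega'|.$$
If two maps differ by less than $\epsilon$ outside a set of $\mu$-measure at most $\epsilon$, their pushforwards have Prokhorov distance at most $\epsilon$. Markov's inequality therefore shows that $p$ is locally Hölder with exponent $\alpha=\sigma/(1+\sigma)$.

By Assouad's theorem [2], for $0<\alpha<1$ the metric space $(\mathbb R^n,|\cdot|^\alpha)$ has a bi-Lipschitz embedding $\iota$ into some $\mathbb R^{n'}$. Then $p\circ\iota^{-1}$ is a regular family on $\iota(\Omega)$ with image $\mathcal O(\mu)$. ∎

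## 7 Discussion

For prescribed weights, the number of parameters needed for exact propagation is either bounded or grows at least linearly with depth, under the stated moment condition. The same alternative holds for the maximal number of linear regions. It is bounded without an obstruction by Theorem 2.5(1). With an obstruction, Lemma 3.4 and the simulation in Lemma 3.5 give $m$ breakpoints along a line in depth $O(m)$.

The exceptional matrices have an algebraic counterpart. A ReLU layer with integer weights is the tropicalisation of $X_i\mapsto1+c_i\prod_jX_j^{W_{ij}}$, and for invertible $T_\varphi$ this map is projective linear. The analogy with Demazure's algebraic subgroups of the Cremona group [4] guided our choice of criterion, but is not used in the proofs.

Our bound $K(d)$ comes from Ramsey's theorem and is probably far from optimal. Example 2.2 shows that $O(d^2)$ parameters and $O(d^2)$ operations per layer suffice for the matrices $T_\varphi$. Also, Theorem 2.4 uses the full freedom of the biases. In unrolled sparse coding [6], the biases are tied across layers, and our lower bound does not cover such constraints.

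## A Special Classes of Weight Matrices

We prove the four parts of Corollary 2.6.

**(1)** Conditions (T1)–(T3) are unchanged by positive scalar multiples and by positive diagonal similarities. They hold for $C_k$: its non-zero entries are $\pm1$, its first column is negative, and every row has at most one further entry, which is positive.

Conversely, suppose that $W$ has no obstruction. For a long word $w=(W,\dots,W)$, the graph $N_w(1,1)$ contains all neurons at three consecutive times $t,t+1,t+2$.

If $W$ had no negative entry, (T2) would leave one non-zero entry in each row of $W$, and hence of each of its powers. This is excluded by the assumption. By (T2) and (T3), one column is therefore negative, all other entries are non-negative, and each row has at most one positive entry. Relabel so that the negative column is the first.

Let $\gamma_\tau(i)$ be the absolute path weight from the input to $(\tau,i)$. By (T1), we have $\gamma_{\tau+1}(i)=|W_{ij}|\gamma_\tau(j)$ for $\tau\in\{t,t+1\}$ whenever $W_{ij}\ne0$. Taking $j=1$ shows that $\gamma_{t+1}$ and $\gamma_{t+2}$ are both proportional to the vector $\delta=(|W_{i1}|)_i$. Hence $|W_{ij}|=\lambda\delta_i/\delta_j$ for all non-zero entries and some $\lambda>0$. With $D=\operatorname{diag}(\delta)$, the matrix $\lambda^{-1}D^{-1}WD$ has entries in $\{0,\pm1\}$.

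Let $\varphi(i)$ be the position of the positive entry in row $i$, or $0$ if there is none. Every neuron has a path to neuron $1$, and a shortest such path uses only positive edges. The sequence $1,\varphi(1),\varphi^2(1),\dots$ therefore lists all neurons before it repeats or reaches $0$. Numbering them in this order gives $C_k$ with $k=\varphi(d)$.

If there is an obstruction, strong connectivity makes every neuron wild, so $E(\mathcal W)$ is the row space. Finally, $C_0$ has trivial kernel, whereas rows $k-1$ and $d$ of $C_k$ coincide for $k\ge2$.

**(2)** Suppose that $W_{ij},W_{ij'}\ne0$ with $j\ne j'$. The graph $N_{(W,W)}(i,i)$ contains the paths $i\to j\to i$ and $i\to j'\to i$. By symmetry, (T3) would force the two entries to have the same sign, while (T2) would force opposite signs. So there is an obstruction, and the whole component is wild. In the remaining components, every node has at most one parent. All non-empty graphs $N(u,v)$ there are single paths, which are tropical.

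**(3)** With positive edges, (T2) holds exactly when every node has at most one parent. A non-empty graph $N(u,v)$ with this property is a single path.

**(4)** Form a multigraph on quadruples of neurons. For each $W\in\mathcal W$, include an edge from $(u_1,\dots,u_4)$ to $(v_1,\dots,v_4)$ if all four entries $W_{v_ku_k}$ are non-zero. A walk from $(i,j,i,i)$ to $(i,j,j,j)$ encodes a word, loops at $i$ and $j$, and two paths from $i$ to $j$. For fixed $i,j$, delete all vertices that lie on no such walk.

Some word violates (T2) exactly when a remaining edge has $v_3=v_4$, $u_3\ne u_4$ and $W_{v_3u_3}W_{v_4u_4}>0$. Some word violates (T3) exactly when a remaining edge has $W_{v_3u_3}<0\le W_{v_4u_3}$.

For (T1), label each edge by $|W_{v_3u_3}/W_{v_4u_4}|$. We must check that all the walks have product $1$. This holds exactly when there is a positive function on the vertices that equals $1$ at the start and the end and is multiplied by the label along each edge. Compute the only candidate along a spanning tree from the start, and test it.

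Doing this for all $d^2$ pairs $(i,j)$ takes polynomial time. A reachability search then finds the wild neurons, and Gaussian elimination gives $E(\mathcal W)$. ∎

## B The Moment Condition

Let $d=1$ and $\mathcal W=\mathbb R$, so that there is no obstruction. For $\lambda\in[1,2]$, put
$$\mu_\lambda=\sum_{k\ge1}2^{-k}\delta_{\lambda2^{k^2}}\in\mathcal O(\mu_1).$$
The $k$-th atom of $\mu_\lambda$ has distance at least $\min\{1,2^{k^2}|\lambda-\lambda'|\}$ from the support of $\mu_{\lambda'}$. Hence $d_P(\mu_\lambda,\mu_{\lambda'})<2^{-k}$ implies $|\lambda-\lambda'|<2^{-k^2}$.

It follows that $|\lambda-\lambda'|\le C_r\,d_P(\mu_\lambda,\mu_{\lambda'})^r$ for every $r>0$. Since $[1,2]$ has Hausdorff dimension one, $\mathcal O(\mu_1)$ has Hausdorff dimension at least $r$ for every $r$. No regular family contains it, so Theorem 2.5(2) fails without a condition on the tails.
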